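# A Short Proof of the Element-Aggregation Rate for Gaussian Covariance Matrices with Separated Entries

Claude

*Autonomous unpublished manuscript*

**Abstract:** Element aggregation estimates a covariance by averaging all sample covariances that lie in a window around it. Yang (2024) stated an operator-norm rate for this estimator when the data are Gaussian, the variances are bounded, and the distinct covariances are well separated. We derive that rate from one elementary tail bound and one union bound. We work under three conventions that the original proof also uses: the sample covariance is unbiased, the diagonal contributes no error, and the windows are sufficiently wide at the scale $\sqrt{\log(p\vee n)/n}$. A counterexample shows that none of them can simply be dropped, so the statement is false if read literally. For admissible windows, we also determine exactly when the rate survives the divisor $n$ and an estimated diagonal.

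**Keywords:** covariance matrix; element aggregation; Gaussian quadratic form; high dimensionality; operator norm

**MSC:** 62H12; 62H20

## 1. Introduction

A covariance matrix whose dimension $p$ exceeds the sample size $n$ can be estimated accurately only by exploiting structure. For sparse matrices, the standard tool is thresholding, at a common level [1,2] or at a level adapted to each entry [3]. For matrices with many equal entries, the natural tool is averaging. It has been studied for block patterns [4], Toeplitz patterns [5], and symmetry groups [6].

Motivated by correlations between stock returns, Yang [7] considered equal entries in an arbitrary unknown pattern. The element-aggregation (ELA) estimator averages each sample covariance with those close to it, and Theorem 1 of [7] bounds its error in operator norm. The only earlier proof that we know is the one given there. It first applies Bernstein's inequality to averages over the true classes. That step treats the sample covariances as independent, although they are generally correlated. It then applies Bernstein's inequality again and estimates separately the probabilities of wrongly excluding and wrongly including an entry.

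Our simplification is to treat entries and class averages as the same kind of object. Each is a sample mean of a Gaussian quadratic form, and the tail of such a mean is controlled by its variance alone. There are at most $p^2$ of them, so one event controls them all. On that event the theorem follows from the triangle inequality. Dependence between entries never has to be examined, and no concentration theorem is quoted. The whole proof occupies Appendices A and B.

The ingredients are not new. The plan of recovering the classes and then bounding row sums is Yang's. Row-sum arguments are familiar from thresholding [1], and recovery under a gap condition from homogeneity pursuit [8,9]. The tail bound is the classical Chernoff calculation for Gaussian quadratic forms; see [10,11] for sharper versions. Thornton [6] combines quadratic-form concentration with a union bound for averages over group orbits.

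Section 2 defines the estimator and explains the conventions. Section 3 states the results, Section 4 gives the counterexample, and Sections 5 and 6 conclude. The proofs are in Appendices A–E.

## 2. Estimation of the Covariance Matrix

Let $X_1,\dots,X_n$ be independent $N(\mu,\Sigma)$ vectors in $\mathbb R^p$, with $p\ge2$. The parameters $p$, $\mu$ and $\Sigma=(\sigma_{ij})$ may depend on $n$, and $\Sigma$ may be singular. Limits are taken as $n\to\infty$. Put

$$
\nu=n-1,\qquad \delta=\sqrt{\frac{\log(p\vee n)}{n}},\qquad
\pi_{\ell,ij}=(x_{\ell i}-\bar x_i)(x_{\ell j}-\bar x_j),\qquad
\hat\sigma_{ij}=\frac1\nu\sum_{\ell=1}^n\pi_{\ell,ij},
$$

and write $\hat\Sigma=(\hat\sigma_{ij})$.

Let $\varsigma_1,\dots,\varsigma_K$ be the distinct off-diagonal values of $\Sigma$. The $k$-th *class* is $\aleph_k=\{(i,j):i<j,\ \sigma_{ij}=\varsigma_k\}$, and $\aleph_{ij}$ is the class containing $(i,j)$. Let $n_{j,k}=\#\{i\ne j:\sigma_{ij}=\varsigma_k\}$. The *gap* is $\Delta=\min_{k\ne l}|\varsigma_k-\varsigma_l|$. If $K=1$ we set $\Delta=1$, so that the gap condition below becomes the requirement $\delta\to0$ used in [7, Appendix B].

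For $Y=(y_1,\dots,y_p)^\top\sim N(0,\Sigma)$, define

$$
\varrho_{ij}=\operatorname{Var}(y_iy_j)=\sigma_{ii}\sigma_{jj}+\sigma_{ij}^2,\qquad
s_k^2=\operatorname{Var}\Big(\frac1{\#\aleph_k}\sum_{(i,j)\in\aleph_k}y_iy_j\Big),\qquad
R=\max_j\sum_{k=1}^K n_{j,k}s_k .
$$

### The Element-Aggregation Estimator

Given widths $\tau_{ij}>0$, possibly data-dependent, define for $i<j$ the *window* and its average:

$$
\tilde\aleph_{ij}=\{(a,b):a<b,\ |\hat\sigma_{ab}-\hat\sigma_{ij}|<\tau_{ij}\},\qquad
\tilde\sigma_{ij}=\tilde\sigma_{ji}=\frac1{\#\tilde\aleph_{ij}}\sum_{(a,b)\in\tilde\aleph_{ij}}\hat\sigma_{ab}. \tag{1}
$$

The ELA estimator is $\tilde\Sigma=(\tilde\sigma_{ij})$. The width proposed in [7] is $\tau_{ij}=c\hat\varrho_{ij}\delta$, where $c$ is a tuning constant and $\hat\varrho_{ij}$ is an unspecified estimate of $\varrho_{ij}$.

The proof in [7] uses three conventions that are absent from the statement of the theorem. We make them explicit.

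1. **Unbiasedness.** Appendix A of [7] uses $E\hat\sigma_{ij}=\sigma_{ij}$, although the definition there has divisor $n$. We have accordingly used the divisor $\nu$.
2. **The diagonal.** The row sums in that appendix contain no diagonal error. We accordingly set $\tilde\sigma_{jj}=\sigma_{jj}$. Equivalently, we measure the off-diagonal error.
3. **The widths.** Appendix B of [7] uses the width $\delta\sqrt{M\varrho_{ab}}$, with $M>32$, to control both entries being compared. We call the widths *admissible* if $\max_{i<j}\tau_{ij}=O_P(\delta)$ and, for some constant $M>32$, with probability tending to one,

$$
\tau_{ij}>\delta\sqrt{M\varrho_{ab}}\qquad\text{for all } i<j \text{ and } (a,b)\in\aleph_{ij}. \tag{2}
$$

Corollary 1 verifies admissibility for concrete widths. Corollary 2 describes what happens without the first two conventions.

## 3. Theoretical Properties

We write $\|\cdot\|$ for the operator norm. The only probabilistic estimate needed for the theorem is the following.

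**Lemma 1.** *Let $A$ be a deterministic symmetric matrix and $s^2=\operatorname{Var}(Y^\top AY)$. For $0<\varepsilon\le1/\sqrt2$,*

$$
\Pr\big(|\operatorname{tr}A(\hat\Sigma-\Sigma)|>\varepsilon s\big)\le2e^{-\nu\varepsilon^2/4}.
$$

**Theorem 1.** *In the Gaussian setting of Section 2, suppose that $\max_{i,j}\sigma_{ij}\le M_0$ for a constant $M_0>0$, that $\Delta/\delta\to\infty$, and that the widths are admissible. Then, with probability tending to one, $\tilde\aleph_{ij}=\aleph_{ij}$ for all $i<j$ and*

$$
\|\tilde\Sigma-\Sigma\|\le3\delta R. \tag{3}
$$

*In particular, if $V_k\ge0$ satisfy $\operatorname{Var}\big((\#\aleph_k)^{-1/2}\sum_{(i,j)\in\aleph_k}\pi_{\ell,ij}\big)=O(V_k^2)$ uniformly in $k$, then*

$$
\|\tilde\Sigma-\Sigma\|=O_P\Big(\sqrt{\frac{\log(p\vee n)}{n}}\Big)\max_j\sum_{k=1}^K\frac{n_{j,k}}{\sqrt{\#\aleph_k}}V_k. \tag{4}
$$

**Remark 1.** Formula (4) is the conclusion of Theorem 1 of [7]. The index $j$ is left free there, and the maximum comes from inequality (A1) of that paper. We do not need its additional stipulation that $V_k$ equal the variance of the class average. No further restriction is placed on the number, sizes or arrangement of the classes, or on the eigenvalues of $\Sigma$.

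**Corollary 1.** *Suppose that $\max_{i,j}\sigma_{ij}\le M_0$ and $\Delta/\delta\to\infty$. The following widths are admissible, so Theorem 1 applies to them.*

*(a) The constant width $\tau_{ij}=9M_0\delta$.*

*(b) The width $\tau_{ij}=c\hat\varrho_{ij}\delta$, provided that $\min_i\sigma_{ii}\ge m_0$ for a constant $m_0>0$, that $c>8M_0/m_0^2$ is fixed, and that $\max_{i<j}|\hat\varrho_{ij}-\varrho_{ij}|=o_P(1)$. The last condition holds for $\hat\varrho_{ij}=\hat\sigma_{ii}\hat\sigma_{jj}+\hat\sigma_{ij}^2$. For unit variances, $c>\sqrt{32}$ suffices.*

Now let $\tilde\Sigma^*$ be the estimator (1) computed with divisor $n$, with any estimate on its diagonal. Let $D$ be the diagonal part of $\tilde\Sigma^*-\Sigma$, and let $\Sigma^\circ$ be the off-diagonal part of $\Sigma$.

**Corollary 2.** *Under the assumptions of Theorem 1, $\tilde\Sigma^*$ has the rate (4) if and only if $\|D\|+\|\Sigma^\circ\|/n$ has that rate. With sample variances on the diagonal, this is the case whenever $\lambda_{\min}(\Sigma)$ is bounded away from zero and either $\|\Sigma\|=O(n\delta)$ or $p=O(n\log n)$.*

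## 4. A Counterexample to the Literal Statement

One model shows that none of the three conventions can simply be omitted.

**Example 1.** *Let $m=n^2$, $Z\sim N(0,I_m)$ and $X=(Z^\top,-Z^\top)^\top$. Take $V_k=s_k\sqrt{\#\aleph_k}$. Then $M_0=\Delta=1$ and $\delta\to0$, and (4) asserts an error of order $\delta/n$. This assertion fails after any one of the following changes.*

*(a) The widths are admissible, but the divisor is $n$.*

*(b) The widths are admissible, but the diagonal consists of sample variances.*

*(c) The widths are $2\hat\varrho_{ij}\delta$, with $\hat\varrho_{ij}=\hat\sigma_{ii}\hat\sigma_{jj}+\hat\sigma_{ij}^2$.*

**Remark 2.** The constant $c=2$ in (c) is the one adopted in [7]. Multiplying $\Sigma$ by $\theta>0$ has the same effect on the windows as multiplying $c$ by $\theta$. Hence every fixed $c$ fails for a rescaled version of this example, and $c$ must depend on the scale of the variances, as in Corollary 1(b).

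## 5. Conclusions

For Gaussian data with bounded variances, separated covariances and admissible widths, a single event gives both exact recovery of the classes and Yang's rate for the off-diagonal error. With divisor $n$ and an estimated diagonal, the only further contributions are the two terms in Corollary 2. We make no claim about Corollaries 1–3 of [7].

## 6. Future Work

Narrower windows may estimate $\Sigma$ well without recovering the classes exactly. Example 1 rules out (4) for $c=2$ in general, but it would be useful to identify the models for which that choice suffices.

## Appendix A. Proof of Lemma 1

**Proof.** Take an orthonormal basis $h_1,\dots,h_\nu$ of $(1,\dots,1)^\perp\subset\mathbb R^n$. The vectors $Y_\ell=\sum_rh_{\ell r}X_r$ are independent $N(0,\Sigma)$, and $\hat\Sigma=\nu^{-1}\sum_\ell Y_\ell Y_\ell^\top$. Diagonalizing $\Sigma^{1/2}A\Sigma^{1/2}$, with eigenvalues $\lambda_r$, shows that $\operatorname{tr}A(\hat\Sigma-\Sigma)$ is the mean of $\nu$ independent copies of

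$$
\xi=\sum_r\lambda_r(g_r^2-1),
$$

where the $g_r$ are independent standard normal variables and $s^2=2\sum_r\lambda_r^2$.

The case $s=0$ is trivial, so rescale to $s=1$. Then $|\varepsilon\lambda_r/2|\le1/4$. For $|u|\le1/4$,

$$
\log Ee^{u(g_r^2-1)}=-u-\tfrac12\log(1-2u)=\sum_{d\ge2}\frac{(2u)^d}{2d}\le\frac{u^2}{1-2|u|}\le2u^2 .
$$

Thus $Ee^{\pm\varepsilon\xi/2}\le e^{\varepsilon^2/4}$. By Markov's inequality, each tail has probability at most $e^{-\nu\varepsilon^2/2}e^{\nu\varepsilon^2/4}$. □

## Appendix B. Proof of Theorem 1

**Proof.** Decreasing $M$ if necessary, assume $32<M\le36$, and put $\varepsilon=\sqrt M\delta/2\le3\delta$. Since $\Delta$ is bounded, $\varepsilon\to0$. Let $\check\varsigma_k$ be the average of the $\hat\sigma_{ab}$ over $\aleph_k$.

The entries $\hat\sigma_{ab}$ with $a<b$ and the averages $\check\varsigma_k$ form a family of at most $p^2$ statistics of the type $\operatorname{tr}A\hat\Sigma$. By Lemma 1, the inequalities

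$$
|\hat\sigma_{ab}-\sigma_{ab}|\le\varepsilon\sqrt{\varrho_{ab}},\qquad|\check\varsigma_k-\varsigma_k|\le\varepsilon s_k \tag{A1}
$$

all hold outside an event of probability at most $2p^2(p\vee n)^{-M\nu/(16n)}\to0$. With probability tending to one we also have (2) and $\max\tau_{ij}\le\Delta/2$. Fix an outcome with these properties.

By (A1) and (2), every entry of a class $\aleph_{ij}$ has error less than $\tau_{ij}/2\le\Delta/4$. Hence $|\hat\sigma_{ab}-\hat\sigma_{ij}|$ is less than $\tau_{ij}$ if $(a,b)\in\aleph_{ij}$, and greater than $\Delta/2\ge\tau_{ij}$ otherwise. So $\tilde\aleph_{ij}=\aleph_{ij}$, and $\tilde\sigma_{ij}=\check\varsigma_k$ on $\aleph_k$. The norm of a symmetric matrix is at most its largest absolute row sum, and therefore

$$
\|\tilde\Sigma-\Sigma\|\le\max_j\sum_kn_{j,k}|\check\varsigma_k-\varsigma_k|\le\varepsilon R\le3\delta R .
$$

Finally, $X_\ell-\bar X\sim N(0,\nu\Sigma/n)$, so the variance in the hypothesis on $V_k$ equals $(\nu/n)^2\,\#\aleph_k\,s_k^2$. Thus $s_k=O(V_k/\sqrt{\#\aleph_k})$ uniformly in $k$, which gives (4). □

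## Appendix C. Proof of Corollary 1

**Proof.** We have $\varrho_{ab}\le2M_0^2$, which gives (a) with $M=36$.

For (b), choose $M>32$ with $\sqrt{2M}M_0<cm_0^2$. Uniform consistency and $m_0^2\le\varrho_{ij}\le2M_0^2$ give both parts of admissibility. For unit variances, $\varrho_{ij}=1+\sigma_{ij}^2$ is constant on classes and $\varrho_{ij}\ge\sqrt{\varrho_{ij}}\ge1$, so any $M\in(32,c^2)$ works.

Lemma 1 with $\varepsilon=3\delta$, applied to all entries including the diagonal, gives

$$
\Pr\Big(\max_{a,b}|\hat\sigma_{ab}-\sigma_{ab}|>3\sqrt2M_0\delta\Big)\le2p^2(p\vee n)^{-9\nu/(4n)}\to0. \tag{A2}
$$

This proves uniform consistency of the stated $\hat\varrho_{ij}$. □

## Appendix D. Proof of Corollary 2

**Proof.** The windows of $(\nu/n)\hat\Sigma$ with widths $\tau_{ij}$ are the windows of $\hat\Sigma$ with the admissible widths $n\tau_{ij}/\nu$. Forming $\tilde\Sigma$ with the latter widths, we have

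$$
\tilde\Sigma^*-\Sigma=\frac\nu n(\tilde\Sigma-\Sigma)+D-\frac1n\Sigma^\circ .
$$

The equivalence follows from Theorem 1, the triangle inequality, and $\|D\|\le\|\tilde\Sigma^*-\Sigma\|$.

For the last assertion, let $A_k$ have entries $1/(2\#\aleph_k)$ at the positions in $\aleph_k$ and their transposes, and zeros elsewhere. Put $B_k=\Sigma^{1/2}A_k\Sigma^{1/2}$. Then $s_k=\sqrt2\|B_k\|_F$, where $\|\cdot\|_F$ is the Frobenius norm, and $\varsigma_k=\operatorname{tr}B_k$. Consequently,

$$
s_k\ge\frac{\lambda_{\min}(\Sigma)}{\sqrt{\#\aleph_k}}\ge\frac{\lambda_{\min}(\Sigma)}{p-1},\qquad|\varsigma_k|\le\sqrt{p/2}\,s_k .
$$

Summing along rows gives $R\ge\lambda_{\min}(\Sigma)$ and $\|\Sigma^\circ\|\le\sqrt{p/2}\,R$. By (A2), $\|D\|=O_P(\delta)=O_P(\delta R)$. Since also $\|\Sigma^\circ\|\le2\|\Sigma\|$, either growth condition gives $\|\Sigma^\circ\|/n=O(\delta R)$. □

## Appendix E. Proof of Example 1

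**Proof.** The off-diagonal values are $0$ and $-1$. For $a<b\le m$, the zero class contains the products $z_az_b$ and $-z_az_b$ twice each. Its average therefore vanishes identically, and its sample covariances form a multiset symmetric about zero. The other class has one entry per row and $s_k=\sqrt{2/m}$. Hence $R=\sqrt{2/m}=\sqrt2/n$.

(a) Here $\|\Sigma^\circ\|/n=1/n$, which is not $O(\delta/n)$. Apply Corollary 2.

(b) The variable $\sqrt n(\hat\sigma_{11}-1)$ converges in law to $N(0,2)$, so this single error is not $O_P(\delta/n)$.

(c) Fix $a\le m$ and condition on the observations of $z_a$. The $m-1$ variables $\hat\sigma_{ab}$, with $b\le m$ and $b\ne a$, are then independent $N(0,\hat\sigma_{aa}/\nu)$. If $\hat\sigma_{aa}\ge0.98$, the normal tail asymptotic shows that each exceeds $t\delta$ with probability at least $m^{-t^2/1.96-o(1)}$, for fixed $t>0$.

Since $1.3^2/1.96<1$, one of them exceeds $1.3\delta$ with conditional probability tending to one. Since $0.8^2/1.96<1/3$, the number exceeding $0.8\delta$ is binomial with mean at least $2m^{2/3}$ for large $n$. By the binomial Chernoff bound, it is less than $m^{2/3}$ with probability at most $\exp(-m^{2/3}/4)$.

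Taking a union bound over $a$ and using (A2), we obtain the following with probability tending to one:

- The largest sample covariance in the zero class exceeds $1.3\delta$.
- At least $m^{5/3}/2$ sample covariances in that class exceed $0.8\delta$.
- Every window centered in that class has width at most $2.1\delta$ and misses the other class.

The window of the largest entry thus consists of all zero-class entries above a cutoff greater than $-0.8\delta$. Its average is at least the average of all zero-class entries that are at least $-0.8\delta$. In the latter average, the entries in $[-0.8\delta,0.8\delta]$ cancel, and there are fewer than $2m^2$ terms. Therefore

$$
\|\tilde\Sigma-\Sigma\|\ge\frac{0.8\delta\cdot m^{5/3}/2}{2m^2}=0.2\,\delta\,n^{-2/3},
$$

which is not $O(\delta/n)$. □
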